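# Elementary Proofs for Rank Adaptive Inference of High Dimensional Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider algorithms that estimate a matrix from noisy linear measurements and choose the rank of their output from the data. Zheng, Jedra and Proutière obtained instance-specific sample complexity lower bounds for this problem, in multivariate regression and in linear system identification. We give a short, self-contained proof of these bounds. Its main step estimates the measure of a ball in the Stiefel manifold by one change of variable on the real line, with no Riemannian geometry or Gamma functions. The rest is a test between two hypotheses and one use of the Lyapunov equation. We also correct the range of parameters in which the bounds hold, and give a short proof of the nearly matching guarantee for thresholded least squares in regression.

## 1 INTRODUCTION

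A learner observes $n$ pairs $(x_i,y_i)$ with $y_i=Ax_i+\eta_i$, and wants to recover $A$ within Frobenius distance $\varepsilon$ with probability $1-\delta$. Estimating more singular directions of $A$ lowers the approximation error and raises the statistical error. The main theorem of Zheng, Jedra and Proutière (2026, Theorem 4.5; ZJP below) quantifies this trade-off for each instance. In regression with a $d\times d$ matrix, it gives a lower bound on the squared error of order
$$
\min_k\Big(\sigma^2\,\frac{kd+\log(1/\delta)}{n\,\underline\lambda_k(\Sigma)}+\sum_{i>k}s_i^2(A)\Big),
$$
even though the algorithm is only required to be accurate on a finite neighborhood of $A$. We make three contributions.

*1. A direct proof of the lower bounds.* Most of the work in ZJP goes into the packing of the Stiefel manifold that defines the neighborhood. We obtain the packing from an explicit inequality: a ball of angular radius $\alpha<\pi/2$ has measure at most $(\sin\alpha)^D$, where $D$ is the dimension of the manifold. We then compare $A$ with a single neighbor. The only outside tools are textbook inequalities.

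*2. Constants and range of validity.* Our packing gives the printed constants $32/\log2$ (for $\delta\le1/10$) and $640/\log2$ (for $\delta\le1/2$ and $\sigma\le1$). For every $\delta\le1/2$ and every packing that ZJP allow, we improve the constants that their argument yields. Some restrictions are necessary: the printed statement is false for $\delta$ near $1$ and, in system identification, for large $\sigma$.

*3. A short analysis of thresholded least squares.* An orthogonal decomposition of the error proves the denoising theorem of ZJP with smaller constants. Their upper bound for regression follows, with their threshold and with sub-Gaussian noise.

**Notation.** We write $|\cdot|$, $\|\cdot\|_2$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $s_1(M)\ge s_2(M)\ge\cdots$ for singular values. For $M\succeq0$, $\bar\lambda_k(M)$ and $\underline\lambda_k(M)$ are the means of its $k$ largest and $k$ smallest eigenvalues. The Stiefel manifold is $\mathrm{St}_k^d=\{Q\in\mathbb R^{d\times k}:Q^\top Q=I_k\}$, and $\langle Q,R\rangle=\mathrm{Tr}(Q^\top R)$. The symbol $\lesssim$ hides a universal constant. We set $[r]=\{1,\dots,r\}$, $\underline d=d_x\wedge d_y$, $\bar d=d_x\vee d_y$, and
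$$
L=\log(1/\delta),\qquad T_k=\sum_{i>k}s_i^2(A).
$$

## 2 PRELIMINARIES

**Model and objective.** The unknown matrix is $A\in\mathbb R^{d_y\times d_x}$. The noise vectors $\eta_i$ are i.i.d. and satisfy $\mathbb Ee^{\langle v,\eta_i\rangle}\le e^{\sigma^2|v|^2/2}$ for all $v$. We denote by $\mathbb P_A$ the joint law of the $n$ observations and of any independent randomness used by the algorithm. There are two settings.

*1. Multivariate regression.* The $x_i$ are i.i.d. and independent of the noise. Their law does not depend on $A$, and $\Sigma=\mathbb E[x_1x_1^\top]\succ0$.

*2. Linear system identification.* Here $d_x=d_y$, $x_1=0$, $x_{i+1}=y_i$, and $A$ has spectral radius less than one. The Gramian $\Gamma=\sum_{j\ge0}A^j(A^j)^\top$ solves the Lyapunov equation
$$
A\Gamma A^\top=\Gamma-I. \tag{1}
$$

The matrices $X,Y,E$ have rows $x_i^\top,y_i^\top,\eta_i^\top$, and $\hat\Sigma=X^\top X/n$.

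## 3 RELATED WORK

**Packings.** ZJP start from a theorem of Henkel (2005), which is proved by Riemannian volume comparison and stated for the complex Stiefel manifold. They estimate the resulting product of Gamma functions with inequalities of Batir (2008), and pass from geodesic to Frobenius distance through Mataigne et al. (2024). The usual alternative in statistics is to quote metric entropy theorems for the Grassmannian (Szarek, 1998; Cai et al., 2013), whose constants are unspecified. Asymptotic bounds for Grassmann and Stiefel codes appear in Barg and Nogin (2002) and Bachoc et al. (2008).

Like Henkel, we use the Gilbert–Varshamov argument. What differs is the volume estimate, Lemma A.1, which we have not found in the literature. For $k=1$ it is the classical bound on a spherical cap, and the integral behind it is the classical conformal change of variable on the sphere.

**Fundamental limits.** The neighborhoods, the notions of stability and the form of the bounds are due to ZJP, and we know of no other proof of their theorem. They use a multiple-hypothesis inequality of Jedra and Proutière (2022), which is related to that of Birgé (2005). We instead select the least likely decoding region, as in converses for channel coding (Polyanskiy et al., 2010). For dynamical systems, ZJP import perturbation bounds for Gramians from Jedra and Proutière (2022). We avoid these by keeping the unperturbed Gramian as a Lyapunov function, a standard idea in robust control (Patel and Toda, 1980).

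**Algorithms and their guarantees.** Bunea et al. (2011) and Chatterjee (2015) analyze singular value thresholding. The closest argument to our Theorem 5.1 is in Rigollet and Hütter (2023, Chapter 5). It counts the retained singular values with Weyl's inequality, as we do, and already gives a bound of this form with larger constants. To bound the noise we use the variational method of Catoni and Giulini (2017); see also Zhivotovskiy (2024).

## 4 INSTANCE-SPECIFIC SAMPLE COMPLEXITY LOWER BOUNDS

In this section the noise is $\mathcal N(0,\sigma^2I)$. The proofs are in Appendix A.

### 4.1 Lower bounds for rank-constrained algorithms

Fix $C>1$. A family of sets $\mathcal P_k^d\subset\mathrm{St}_k^d$, indexed by $1\le k\le d/2$, is *admissible* if $\mathcal P_k^d$ has at least $2^{kd}$ points, at pairwise Frobenius distances at least $\sqrt k/C$. The definitions of ZJP are built on such a family. We construct one with $C=4$.

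**Lemma 4.1.** *For $1\le k\le d/2$, some subset of $\mathrm{St}_k^d$ has at least $e^{0.8kd}>2^{kd}$ points, at pairwise Frobenius distances greater than $\sqrt k/4$.*

We call these sets, with $C=4$, the *standard* packings.

Let $U_k\in\mathrm{St}_k^{d_y}$ consist of $k$ leading left singular vectors of $A$. Let $W_{-k}\in\mathrm{St}_k^{d_x}$ consist of eigenvectors for the $k$ smallest eigenvalues of $\Sigma$ (of $\Gamma$ in system identification). The neighborhood of $A$ is $\mathcal C(A,k,\varepsilon)=\{A\}\cup\mathcal C_1\cup\mathcal C_2$, where
$$
\mathcal C_1=\Big\{A+\tfrac{2C\varepsilon}{\sqrt k}\,QW_{-k}^\top:Q\in\mathcal P_k^{d_y}\Big\},\qquad
\mathcal C_2=\Big\{A+\tfrac{2C\varepsilon}{\sqrt k}\,U_kR^\top:R\in\mathcal P_k^{d_x}\Big\}.
$$

**Definition 4.2.** An estimator $\hat A_n$ is *$(\varepsilon,\delta,k)$-accurate* if $\mathbb P_{A'}(\|\hat A_n-A'\|_F\le\varepsilon)\ge1-\delta$ for all $A'\in\mathcal C(A,k,\varepsilon)$.

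The bounds involve the quantities
$$
\mathrm{ErrReg}(k,n)=\frac{\sigma^2}{n}\Big(\frac{kd_x+L}{\bar\lambda_k(\Sigma)}\vee\frac{kd_y+L}{\underline\lambda_k(\Sigma)}\Big),\qquad
\mathrm{ErrLti}(k,n)=\frac{\sigma^2}{n}\cdot\frac{kd_x+L}{\underline\lambda_k(\Gamma)},
$$
and a constant $K$, for which any applicable line below may be used:
$$
K=\begin{cases}
45&\text{standard packings, }\delta\le1/10,\\
192&\text{standard packings, }\delta\le1/2,\\
40C^2&\text{any admissible packings, }\delta\le1/2.
\end{cases} \tag{2}
$$

**Theorem 4.3.** *Let $\varepsilon>0$, $0<\delta\le1/2$ and $1\le k\le\underline d/2$. Suppose that $\hat A_n$ is $(\varepsilon,\delta,k)$-accurate.*

*(i) Multivariate regression. We have $\mathrm{ErrReg}(k,n)\le K\varepsilon^2$.*

*(ii) Linear system identification. If $\varepsilon\le\sqrt k\,\|\Gamma\|_2^{-3}/(3C)$, then $\mathrm{ErrLti}(k,n)\le3K\sigma^2\varepsilon^2$.*

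Solving for $n$ gives the rank-constrained bounds of ZJP (their Theorem 4.3), subject to the corrections in §4.3. No assumption on the rank of $A$ or of $\hat A_n$ is needed.

### 4.2 Lower bounds for rank-adaptive algorithms

Fix $1\le r\le\underline d/2$ and put
$$
\gamma_A^\delta(n)=\min_{k\in[r]}\big(\mathrm{ErrReg}(k,n)+T_k\big),\qquad
\beta_A^\delta(n)=\min_{k\in[r]}\big(\mathrm{ErrLti}(k,n)+T_k\big).
$$
Let $k^\star_{A,n}$ attain the minimum for the setting under consideration.

**Definition 4.4** (ZJP). An algorithm is *$(\varepsilon,\delta)$-stable in $A$* if there is an $N\ge1$ such that, with $k=k^\star_{A,N}$,

(a) $T_k\le\varepsilon^2$, and

(b) $\hat A_n$ is $(\varepsilon,\delta,k)$-accurate for all $n\ge N$.

The least such $N$ is its *sample complexity*.

**Theorem 4.5.** *Let $\varepsilon>0$ and $0<\delta\le1/2$. Let $N$ be the sample complexity of an algorithm that is $(\varepsilon,\delta)$-stable in $A$.*

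*(i) Multivariate regression. We have*
$$
N\ge\min\{n:\gamma_A^\delta(n)\le(K+1)\varepsilon^2\}.
$$

*(ii) Linear system identification. If $\varepsilon\le\|\Gamma\|_2^{-3}/(3C)$, then*
$$
N\ge\min\{n:\beta_A^\delta(n)\le(3K\sigma^2+1)\varepsilon^2\}.
$$

### 4.3 Comparison with the original statement

ZJP state Theorem 4.5 for all $\delta\in(0,1)$ and $\sigma>0$. Their constants are $32/\log2\approx46.2$ in (i) and $640/\log2\approx923$ in (ii), where they assume $\varepsilon\le\|\Gamma\|_2^{-3}/12$.

**Constants.** For the standard packings, our condition on $\varepsilon$ is exactly theirs. Our constant in (ii) is at most $577$ for $\delta\le1/2$ and $\sigma\le1$. Our constant in (i) is $46$ for $\delta\le1/10$. For $1/10<\delta\le1/2$ it is $193$, so on that interval we do not reach the printed value.

The original argument does not reach the printed values either. In Appendix A.3 of ZJP, a factor $C^2$, with $C\approx15.3$, is dropped when the information inequality is solved for $N$. Restoring it gives $32C^2/\log2$ and $640C^2/\log2$. The third line of (2) improves both (the latter for $\sigma\le1$), for every admissible family. Their proof of (ii) also uses $2C\varepsilon/\sqrt k\le\|\Gamma\|_2^{-3}/4$, which is more restrictive than the condition in Theorem 4.3.

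**A restriction on $\delta$ is necessary.** Take $A=0$, $r=1$ and any packings. The neighborhood has a finite size $J$ that does not depend on $\varepsilon$. If $\delta\ge1-1/J$, then returning a uniformly random member of it is stable with $N=1$. The printed lower bounds, however, tend to infinity as $\varepsilon\to0$. Remark A.3 extends our bounds to $\delta\le1-2/\underline d$.

**The factor $\sigma^2$ in (ii) is necessary.** Take $A=0$, $r=1$ and $\varepsilon$ small, so that every member of the neighborhood has operator norm less than one. Least squares is consistent for each member, so its sample complexity is finite. Changing $\sigma$ only rescales the trajectory, which leaves this estimator and its sample complexity unchanged. The printed lower bound, however, tends to infinity with $\sigma$.

## 5 MATRIX DENOISING VIA SINGULAR VALUE THRESHOLDING

Let $\bar A=A+Z$ be an estimate of $A$. Let $\bar A(\xi)$ be obtained from $\bar A$ by setting to zero all singular values that are at most $\xi>0$. The next result is proved in Appendix B.

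**Theorem 5.1.** *If $\|Z\|_2\le\theta\xi$ with $0<\theta<1$, then for every integer $k\ge0$,*
$$
\|\bar A(\xi)-A\|_F^2\le\big(\theta^2+(1+\theta)^2\big)k\xi^2+\Big(1+\frac{\theta^2}{(1-\theta)^2}\Big)T_k.
$$

For $\theta=1/2$ the bound is $\frac52k\xi^2+2T_k$. Under the same hypothesis, Theorem 5.1 of ZJP gives $72k\xi^2+18T_k$.

## 6 THE THRESHOLDED LEAST SQUARES ESTIMATOR

In multivariate regression, ZJP threshold the least squares estimator $\bar A=Y^\top X(X^\top X)^{-1}$ at
$$
\xi_{\rm MR}=\frac{2\sigma S}{\sqrt{n\lambda_{\min}(\hat\Sigma)}},\qquad S=\sqrt{d_x}+\sqrt{d_y}+\sqrt L.
$$
The following is their Theorem 6.3. We prove it in Appendix C.

**Theorem 6.1.** *Let $x_i\sim\mathcal N(0,\Sigma)$, $\delta\in(0,1)$ and $n\ge12(d_x+\log(8/\delta))$. With probability at least $1-\delta$,*
$$
\|\bar A(\xi_{\rm MR})-A\|_F^2\lesssim\min_{k\ge0}\Big(k\sigma^2\frac{\bar d+L}{n\lambda_{\min}(\Sigma)}+T_k\Big).
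$$

## 7 CONCLUSION

The lower bounds of ZJP follow from an elementary volume estimate, a test between two matrices, and the Lyapunov equation. Their upper bound for regression follows from an orthogonal decomposition and a bound on the noise. The gap they identified remains: the upper bound involves $\lambda_{\min}(\Sigma)$ and $kL$, where the lower bound involves averages of eigenvalues and $L$. We have not revisited their upper bounds for rank-constrained estimation or for system identification.

## A Proofs for Section 4

### A.1 Proof of Lemma 4.1

**Lemma A.1.** *Let $1\le k<d$ and $D=kd-k(k+1)/2$. If $Q$ is uniform on $\mathrm{St}_k^d$, then for all $R\in\mathrm{St}_k^d$ and $a\in(0,1)$,*
$$
\mathbb P\big(\langle Q,R\rangle\ge ak\big)\le(1-a^2)^{D/2}.
$$

*Proof.* First let $q$ be uniform on the unit sphere of a subspace of dimension $m+1\ge2$. We claim that for every vector $x$ with $|x|\le a$,
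$$
\mathbb E\,(1-\langle x,q\rangle)^{-m}\le(1-a^2)^{-m/2}. \tag{3}
$$
Replace $x$ by its projection on the subspace, and write $|x|=\tanh t\le a$. A coordinate of $q$ has density proportional to $(1-u^2)^{m/2-1}$ on $(-1,1)$. If we write this coordinate as $\tanh y$, then $y$ has density proportional to $(\cosh y)^{-m}$ on $\mathbb R$. Since
$$
1-\tanh t\,\tanh y=\frac{\cosh(y-t)}{\cosh t\,\cosh y},
$$
the left side of (3) equals
$$
(\cosh t)^m\,\frac{\int_{\mathbb R}(\cosh(y-t))^{-m}\,dy}{\int_{\mathbb R}(\cosh y)^{-m}\,dy}=(\cosh t)^m=(1-\tanh^2t)^{-m/2}.
$$
This proves (3).

Now let $q_j$ and $r_j$ be the columns of $Q$ and $R$, and set
$$
z_j=\frac{\sqrt{1-a^2}}{1-a\langle q_j,r_j\rangle}.
$$
Given $q_1,\dots,q_{j-1}$, the column $q_j$ is uniform on the unit sphere of their orthogonal complement. Successive conditioning and (3) give $\mathbb E\prod_jz_j^{\,d-j}\le1$. Revealing the columns in the reverse order gives $\mathbb E\prod_jz_j^{\,d-k-1+j}\le1$. For every $j$ the two exponents have mean $D/k$, so by Cauchy–Schwarz,
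$$
\mathbb E\Big(\prod_jz_j\Big)^{D/k}\le1.
$$
If $\langle Q,R\rangle\ge ak$, the denominators of the $z_j$ have arithmetic mean at most $1-a^2$, and hence geometric mean at most $1-a^2$. On this event $(\prod_jz_j)^{D/k}\ge(1-a^2)^{-D/2}$. Markov's inequality completes the proof. ∎

*Proof of Lemma 4.1.* Take a maximal subset of $\mathrm{St}_k^d$ with pairwise distances greater than $\sqrt k/4$. By compactness it has a finite size $M$. By maximality, the closed balls of radius $\sqrt k/4$ around its points cover $\mathrm{St}_k^d$.

Since $\|Q-R\|_F^2=2k-2\langle Q,R\rangle$, Lemma A.1 with $a=31/32$ shows that each ball has measure at most $(63/1024)^{D/2}<4^{-D}$. Hence $M>4^D$.

If $d=2$, then $k=D=1$ and $M\ge5>e^{1.6}$. If $d\ge3$, then $k\le d/2$ implies $k+1\le3d/4$. Thus $D\ge5kd/8$, and $\log M\ge\frac58(\log4)\,kd>0.8kd$. ∎

### A.2 Reduction to two hypotheses

Let $\mathrm{kl}(p,q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$. For $p\ge q$, this function increases in $p$ and decreases in $q$. It is at least $p\log(1/q)-h(p)$, where $h$ is the binary entropy. The data-processing inequality states that $\mathrm{KL}(\mathbb P,\mathbb P')\ge\mathrm{kl}(\mathbb P(\mathcal E),\mathbb P'(\mathcal E))$ for every event $\mathcal E$ (see, e.g., Gerchinovitz et al., 2020).

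**Lemma A.2.** *Let $\hat A_n$ be $(\varepsilon,\delta,k)$-accurate with $\delta\le1/2$. Let $(\mathcal F,d)$ be either $(\mathcal C_1,d_y)$ or $(\mathcal C_2,d_x)$. Then some $A'\in\mathcal F$ satisfies*
$$
\mathrm{KL}(\mathbb P_{A'},\mathbb P_A)\ge\frac{2C^2}{K}\,(kd+L).
$$

*Proof.* Let $M=|\mathcal F|$ and $\mathcal E_B=\{\|\hat A_n-B\|_F\le\varepsilon\}$. Every $B\in\mathcal F$ is at distance $2C\varepsilon>2\varepsilon$ from $A$. So all the events $\mathcal E_B$, $B\in\mathcal F$, lie in $\mathcal E_A^c$, and $\mathbb P_A(\mathcal E_A^c)\le\delta$.

For the standard packings, the members of $\mathcal F$ are more than $2\varepsilon$ apart, so these events are disjoint. For general packings, the members are at least $2\varepsilon$ apart. Two such points in a closed ball of radius $\varepsilon$ must be antipodal, so at most two of the events occur together.

By the pigeonhole principle, some $A'\in\mathcal F$ has $\mathbb P_A(\mathcal E_{A'})\le q$, where $q=\delta/M$ for the standard packings and $q=2\delta/M$ in general. In both cases $q\le1/4$. Since $\mathbb P_{A'}(\mathcal E_{A'})\ge1-\delta$, data processing gives
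$$
\mathrm{KL}(\mathbb P_{A'},\mathbb P_A)\ge\mathrm{kl}(1-\delta,q).
$$
It remains to evaluate the right side for the three lines of (2). We use $kd\ge2$ and $L\ge\log2$.

- *First line.* Here $h(0.9)<1/3<0.18L$, so
$$\mathrm{kl}(0.9,q)\ge0.9(0.8kd+L)-h(0.9)\ge0.72(kd+L)\ge\tfrac{32}{45}(kd+L).$$
- *Second line.* Since $\log2<0.7$,
$$\mathrm{kl}(\tfrac12,q)\ge\tfrac12(0.8kd+L)-\log2\ge\tfrac16(kd+L).$$
- *Third line.* The function $4q^{4/5}(1-q)$ increases on $[0,1/4]$ to the value $3\cdot4^{-4/5}<1$. Therefore
$$\mathrm{kl}(\tfrac12,q)=\tfrac12\log\frac1{4q(1-q)}\ge\frac{\log(1/q)}{10}\ge\frac{(kd-1)\log2+L}{10}\ge\frac{kd+L}{20}.\qquad∎$$

**Remark A.3.** For the standard packings and any $\delta\in(0,1)$, the same choice of $A'$ gives $\mathrm{KL}(\mathbb P_{A'},\mathbb P_A)\ge(1-\delta)(0.8kd+L)-\log2$. This is at least $0.4(1-\delta)(kd+L)$ when $(1-\delta)d\ge2$. Hence Theorems 4.3 and 4.5 also hold for all $\delta\le1-2/\underline d$, with $K=80/(1-\delta)$.

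### A.3 Proof of Theorem 4.3

Write $A'=A+\Delta$. Under $\mathbb P_{A'}$, in both settings, the log-likelihood ratio of $A'$ against $A$ is $\sum_{t\le n}(|\eta_t+\Delta x_t|^2-|\eta_t|^2)/(2\sigma^2)$. Since $\eta_t$ is centered and independent of $x_t$,
$$
\mathrm{KL}(\mathbb P_{A'},\mathbb P_A)=\frac1{2\sigma^2}\sum_{t=1}^n\mathrm{Tr}(\Delta V_t\Delta^\top),\qquad V_t=\mathbb E_{A'}[x_tx_t^\top]. \tag{4}
$$

**1) Multivariate regression.** Here $V_t=\Sigma$. For $A'\in\mathcal C_1$, the divergence (4) equals $2C^2n\varepsilon^2\underline\lambda_k(\Sigma)/\sigma^2$. For $A'\in\mathcal C_2$, it is at most $2C^2n\varepsilon^2\bar\lambda_k(\Sigma)/\sigma^2$, by Ky Fan's inequality $\mathrm{Tr}(R^\top\Sigma R)\le k\bar\lambda_k(\Sigma)$ for $R\in\mathrm{St}_k^{d_x}$. Applying Lemma A.2 to each family proves (i).

**2) Linear system identification.** Let $A'\in\mathcal C_1$ and $g=\|\Gamma\|_2\ge1$. By hypothesis, $\|\Delta\|_2=2C\varepsilon/\sqrt k\le\frac23g^{-3}$. We show that $V_t\preceq3\sigma^2\Gamma$ for all $t$.

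For a unit vector $v$, put $a=|\Gamma^{1/2}A^\top v|$ and $b=|\Gamma^{1/2}\Delta^\top v|$. Then $b^2\le\frac49g^{-5}$. By (1), $a^2=v^\top\Gamma v-1\le g-1$, so Bernoulli's inequality gives $1+5a^2\le g^5$. Using $2ab\le\frac15+5a^2b^2$, we obtain
$$
v^\top A'\Gamma A'^\top v\le(a+b)^2\le a^2+\tfrac15+(1+5a^2)b^2\le a^2+\tfrac15+\tfrac49\le v^\top\Gamma v-\tfrac13.
$$
Thus $A'(3\Gamma)A'^\top+I\preceq3\Gamma$. Since $V_1=0$ and $V_{t+1}=A'V_tA'^\top+\sigma^2I$, induction gives $V_t\preceq3\sigma^2\Gamma$.

The divergence (4) is therefore at most $6C^2n\varepsilon^2\underline\lambda_k(\Gamma)$. Lemma A.2 gives $kd_x+L\le3Kn\varepsilon^2\underline\lambda_k(\Gamma)$, which is (ii). ∎

### A.4 Proof of Theorem 4.5

Let $k=k^\star_{A,N}$. By condition (b), Theorem 4.3 applies with $n=N$. By condition (a), $T_k\le\varepsilon^2$. Adding the two bounds gives $\gamma_A^\delta(N)\le(K+1)\varepsilon^2$ in regression, and $\beta_A^\delta(N)\le(3K\sigma^2+1)\varepsilon^2$ in system identification. In each case $N$ belongs to the set whose minimum is taken. ∎

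## B Proof of Theorem 5.1

Let $P$ be the orthogonal projector onto the span of the left singular vectors of $\bar A$ whose singular values exceed $\xi$. Then $\bar A(\xi)-A=PZ-(I-P)A$. The two terms are orthogonal, so
$$
\|\bar A(\xi)-A\|_F^2=\|PZ\|_F^2+\|(I-P)A\|_F^2.
$$

By Weyl's inequality $|s_i(\bar A)-s_i(A)|\le\|Z\|_2$, every retained index $i$ has $s_i(A)>(1-\theta)\xi$. At most $T_k/((1-\theta)\xi)^2$ indices $i>k$ have this property. Hence
$$
\|PZ\|_F^2\le\theta^2\xi^2\,\mathrm{rank}(P)\le\theta^2k\xi^2+\frac{\theta^2}{(1-\theta)^2}\,T_k.
$$

The $i$-th singular value of $(I-P)A$ is at most $\|(I-P)\bar A\|_2+\|Z\|_2\le(1+\theta)\xi$. It is also at most $s_i(A)$. Using the first bound for $i\le k$ and the second for $i>k$ gives
$$
\|(I-P)A\|_F^2\le(1+\theta)^2k\xi^2+T_k.\qquad∎
$$

## C Proof of Theorem 6.1

**1) The noise.** Condition on $X$, which has full column rank almost surely, and set $G=\sigma^{-1}(X^\top X)^{-1/2}X^\top E$. The least squares error satisfies $Z^\top=\sigma(X^\top X)^{-1/2}G$. The matrix $X(X^\top X)^{-1/2}$ has orthonormal columns, so independence of the $\eta_i$ gives $\mathbb Ee^{u^\top Gv}\le e^{|u|^2|v|^2/2}$ for all $u,v$.

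Let $w=S^2/2$, and let $\pi=\mathcal N(0,I/w)$ on $\mathbb R^{d_x}\times\mathbb R^{d_y}$. Define
$$
t=\log\frac8{7\delta},\qquad V=\Big(1+\frac{d_x}w\Big)\Big(1+\frac{d_y}w\Big),\qquad\lambda=\sqrt{\frac{2(w+t)}V},
$$
and $F(u,v)=\lambda u^\top Gv-\lambda^2|u|^2|v|^2/2$. Then $\mathbb E\int e^Fd\pi\le1$. By Markov's inequality, $\log\int e^Fd\pi\le t$ with probability at least $1-7\delta/8$.

On this event, let $\pi'$ be the translate of $\pi$ by a leading pair of unit singular vectors of $G$, so that $\mathrm{KL}(\pi',\pi)=w$. Jensen's inequality gives
$$
\lambda\|G\|_2-\frac{\lambda^2V}2=\int F\,d\pi'\le\mathrm{KL}(\pi',\pi)+\log\int e^Fd\pi\le w+t.
$$
Hence $\|G\|_2^2\le2V(w+t)$. Since $t\le L+1/7$ and $w\ge2$,
$$
\|G\|_2^2\le\frac{15}{14}\,S^2\Big(1+\frac{2d_x}{S^2}\Big)\Big(1+\frac{2d_y}{S^2}\Big)\Big(1+\frac{2L}{S^2}\Big)\le\frac{45}{14}\,S^2<(1.8S)^2.
$$
The middle step applies $(1+2x^2)(1+2y^2)\le1+2(x+y)^2$, valid for $x,y\in[0,1]$, twice. It follows that $\|Z\|_2\le0.9\,\xi_{\rm MR}$.

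**2) The design.** For an $n\times d$ matrix $H$ with i.i.d. standard Gaussian entries, $n\ge d$ and $s>0$, Davidson and Szarek (2001, Theorem II.13) give
$$
\mathbb P\big(s_d(H)\le\sqrt n-\sqrt d-s\big)\le e^{-s^2/2}.
$$
Take $H=X\Sigma^{-1/2}$ and $s=\sqrt{2\log(8/\delta)}$. The assumption on $n$ implies $\sqrt{d_x}+s\le\sqrt n/2$. Thus $\lambda_{\min}(\hat\Sigma)\ge\lambda_{\min}(\Sigma)/4$ with probability at least $1-\delta/8$. Since $S^2\le5(\bar d+L)$, on this event
$$
\xi_{\rm MR}^2\le80\,\sigma^2\frac{\bar d+L}{n\lambda_{\min}(\Sigma)}.
$$

Both events hold with probability at least $1-\delta$. Theorem 5.1 with $\theta=0.9$ then gives the result. ∎
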